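# Duality in Multiobjective Problems with Box Constraints: Hidden Linearity of Regular Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which vector programs satisfy Wolfe duality for every right-hand side and every box taken as set constraint. Let the data be $C^1$ on an open box, and let any three columns of the Jacobian of the equality constraints be linearly independent on a dense set. We prove that duality forces these constraints to become affine after one global change of variables. This change maps every box onto a convex polytope, and it solves a linear system whose $i$-th equation depends only on the $i$-th original variable. Conversely, duality holds for programs which are concave in such variables. The result can fail if a single triple of columns is dependent. For nondegenerate scalar programs with only equality and box constraints, we characterize the objective function as well.

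**Keywords:** Vector Optimization, Duality, Set Constraints, Generalized Convexity, Hidden Convexity.

**Mathematics Subject Classification (2020)** 90C29, 90C46, 90C26, 52B11

## 1. Introduction

Duality theorems for nonconcave programs usually assume a generalized concavity property and deduce duality in the sense of Wolfe (1961) or of Mond and Weir (1981). Cambini and Carosi (2002) did so for vector programs with a set constraint. They compared four duals, assuming the equality constraints to be affine for two of them and polarly quasiaffine for the other two. Behind such comparisons lies the converse question: what must a program look like if duality holds for it?

For a single program, invexity gives an answer (Hanson (1981); Martin (1985)), but it does so through the existence of a kernel function, without describing the data. Explicit examples mostly come from a change of variables which makes the program concave (Craven (1981)). Classical instances are the transformation of fractional programs (Charnes and Cooper (1962); Schaible (1976)) and the occupation measures of Markov decision processes (Altman (1999)). Recent work on hidden convexity gives sufficient conditions for an exact convex reformulation (Chandrasekaran et al (2025)), or algorithms which assume that a change of variables exists (Fatkhullin et al (2025)). We know of no result which deduces such a change of variables from duality under bounds on the variables.

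In this paper we prove one. We require duality for all right-hand sides and all boxes, with the dual point lying in the box. This is what one needs when bounds are tightened or subdivided. We assume that any three columns of the Jacobian of the equality constraint function $h$ are independent on a dense set. Theorem 3.3 then shows that, whatever the objective and the inequality constraints are, Wolfe duality forces $h(x)$ to be an affine function of the solution $y\in\mathbb R^n$ of a linear system
$$r_i(x_i)^Ty=q_i(x_i),\qquad i=1,\dots,n.$$
Occupation measures solve a system of exactly this form. The function $h$ may have only three components while $n$ is arbitrary, so the main task is to construct the missing coordinates. The same conclusion holds for the Mond-Weir dual if the objective has sign-definite partial derivatives and no column of $J_h$ vanishes.

The closest geometric results are those of Páles (2012), on maps preserving all segments, and of Artstein-Avidan and Slomka (2016), on injective maps sending the lines of finitely many directions onto lines. Here only the coordinate directions are controlled, and $h$ need not be injective. Our construction borrows the principle that planar quadrilaterals which fit together in dimension three do so in every dimension (Doliwa and Santini (1997); Bobenko and Suris (2008)). It is also akin to the lifting of simple cell complexes in Aurenhammer (1987).

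We then study the objective and the inequality constraints, and we compare boxes with arbitrary convex set constraints. The last section shows that the assumption on triples of columns cannot be dropped.

## 2. Definitions and preliminary results

Let $A=A_1\times\dots\times A_n$ be a product of nonempty open intervals. A *box* is a set $[l,u]=\{x: l\le x\le u\}\subset A$ with $l\le u$. For $I\subseteq\{1,\dots,n\}$, an *$I$-slice* is a subset of $A$ obtained by fixing the coordinates outside $I$. An $\{i\}$-slice is called an *$i$-line*.

**Definition 2.1 (Primal Problem)** For a compact convex set $X\subset A$ and a right-hand side $b=(b_g,b_h)$, let
$$P(X,b):\qquad C\_\max f(x)\quad\text{subject to}\quad g(x)-b_g\in V,\quad h(x)=b_h,\quad x\in X.$$
Here $f:A\to\mathbb R^s$, $g:A\to\mathbb R^m$ and $h:A\to\mathbb R^p$ are $C^1$, and $m=0$ is allowed. The cones $C$ and $V$ are closed, convex, pointed and solid, with positive polars $C^+$ and $V^+$. We write $F=(f,g,h)$.

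A point $x\in X$ is *stationary* for a scalar function $\varphi$ on $X$ if it satisfies the maximum principle condition $\nabla\varphi(x)^T(z-x)\le0$ for all $z\in X$.

**Definition 2.2** Let $n,p\ge3$. A point $x$ is *regular* for $h$ if any three columns $\partial_ih(x)$ of $J_h(x)$ are linearly independent. The function $h$ is *regular* if its regular points are dense in $A$.

Regular points form an open set. A real analytic function is regular as soon as it has one regular point.

**Definition 2.3** Let $r_i:A_i\to\mathbb R^n$ and $q_i:A_i\to\mathbb R$ be $C^1$, and put $\lambda_{i,t}(y)=r_i(t)^Ty-q_i(t)$. Suppose that, for every $x\in A$:

- the matrix $M(x)$ with rows $r_i(x_i)^T$ is nonsingular, so that the system $\lambda_{i,x_i}(y)=0$, $i=1,\dots,n$, has a unique solution $Y(x)$;
- $\sigma_i(x):=q_i'(x_i)-r_i'(x_i)^TY(x)>0$ for all $i$.

Then $Y:A\to\mathbb R^n$ is called a *separable chart*.

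**Proposition 2.1** *A separable chart is a $C^1$ diffeomorphism onto an open convex set, and*
$$\operatorname{sign}\lambda_{i,t}(Y(x))=\operatorname{sign}(x_i-t)\qquad\forall x\in A,\ t\in A_i.\tag{2.1}$$
*It maps each box $X=[l,u]$ onto the polytope*
$$Q(X)=\{y:\ \lambda_{i,l_i}(y)\ge0\ge\lambda_{i,u_i}(y),\ i=1,\dots,n\}.\tag{2.2}$$

*Proof.* Differentiating the system gives $MJ_Y=\operatorname{diag}(\sigma_i)$, so $Y$ is a local diffeomorphism.

Along an $i$-line, $Y$ stays on the straight line defined by the other $n-1$ equations. Hence $\partial_iY$ is a positive multiple of a fixed vector $w$ there, and $\sigma_i>0$ gives $r_i(t)^Tw>0$ for all $t$. Thus $\lambda_{i,t}\circ Y$ increases strictly along the line and vanishes at $x_i=t$. This proves (2.1), and with it the injectivity of $Y$.

By (2.1), the compact set $Y(X)=Y(A)\cap Q(X)$ is relatively open in the connected set $Q(X)$, so it equals $Q(X)$. Finally, $Y(A)$ is an increasing union of such convex sets. ∎

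Thus the components of $Y^{-1}$ are quasiaffine, and $Y$ maps slices onto convex sets. Coordinates with flat level sets also appear in Temple (1983), in the theory of conservation laws.

The next result computes the image of a box from $O(n^2)$ function values, without knowledge of the chart.

**Proposition 2.2** *Let $h=H\circ Y$, with $H$ affine and $Y$ a separable chart. Let $X=[l,u]$ with $l_i<u_i$ for all $i$, and let the columns of $J_h(l)$ be pairwise independent. Denote by $l^i$ and $l^{ik}$ the vertices obtained from $l$ by raising the indicated coordinates. Define $w_i$ and $\rho_{ik}$ by*
$$w_i=h(l^i)-h(l),\qquad h(l^{ik})-h(l)=\rho_{ik}w_i+\rho_{ki}w_k.$$
*Then $\rho_{ik}>0$ and, in suitable affine coordinates, $H(y)=h(l)+\sum_iy_iw_i$ and*
$$Y(X)=\Big\{y\ge0:\ y_i+\sum_{k\ne i}\frac{1-\rho_{ik}}{\rho_{ki}}\,y_k\le1,\ i=1,\dots,n\Big\}.$$
*The last $n$ inequalities are equalities at $Y(u)$.*

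*Proof.* Use the coordinates $\lambda_{i,l_i}/\lambda_{i,l_i}(Y(l^i))$. By (2.1), $Y(l)=0$, $Y(l^i)=e_i$, and $Y(l^{ik})$ is a positive combination of $e_i$ and $e_k$. This gives the formula for $H$.

Each $w_i$ is a positive multiple of $\partial_ih(l)$, so the $w_i$ are pairwise independent and $Y(l^{ik})=\rho_{ik}e_i+\rho_{ki}e_k$. The function $\lambda_{i,u_i}$ is negative at $0$ and vanishes at $e_i$ and at the points $Y(l^{ik})$. This determines it up to a positive factor, and (2.2) gives the result. ∎

**Example 2.1** Consider a Markov decision process with $n$ states and two actions, with transition matrices $P_0,P_1$, discount $\delta\in(0,1)$ and initial distribution $\nu>0$. Let $x_i\in(0,1)$ be the probability of action 1 in state $i$. Define the affine map
$$d(y)=(\mathrm{Id}-\delta P_0^T)^{-1}\big(\nu+\delta(P_1-P_0)^Ty\big).$$
The system $y_i-x_id_i(y)=0$ has a unique solution $Y(x)$, the occupation measure of action 1. Moreover $\sigma_i=d_i(Y(x))>0$ is the occupation of state $i$. Hence $Y$ is a separable chart, and all expected discounted rewards are affine in it.

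## 3. Duality

### 3.1 Dual problems

**Definition 3.1 (Dual Problems)** Let $c\in\operatorname{Int}(C)$. Consider the pairs $(x,\alpha)$, with $\alpha=(\alpha_f,\alpha_g,\alpha_h)\in(C^+\setminus\{0\})\times V^+\times\mathbb R^p$, such that $x\in X$ is stationary for $\alpha^TF$ on $X$. Put
$$\gamma_g=\alpha_g^T(g(x)-b_g),\qquad\gamma_h=\alpha_h^T(h(x)-b_h),\qquad\hat c=c/(\alpha_f^Tc).$$
Problem $D_j$ is the $C$-minimization of $L_j$ over these pairs, as follows.

| Problem | Objective $L_j$ | Further constraints |
|---|---|---|
| $D_1$ (Wolfe) | $f(x)+(\gamma_g+\gamma_h)\hat c$ | none |
| $D_2$ | $f(x)+\gamma_h\hat c$ | $\gamma_g\le0$ |
| $D_3$ | $f(x)+\gamma_g\hat c$ | $\gamma_h=0$ |
| $D_4$ (Mond-Weir) | $f(x)$ | $\gamma_g\le0,\ \gamma_h=0$ |

**Definition 3.2** Problem $D_j$ is *valid on $X$* if $f(z)\notin L_j(x,\alpha)+\operatorname{Int}(C)$ for all $b$ and $c$, all $z$ feasible for $P(X,b)$ and all $(x,\alpha)$ feasible for $D_j$. It is *box-valid* if it is valid on every box.

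Validity is weak duality. Strong duality follows at each primal solution having multipliers with $\alpha_f\ne0$ and $\gamma_g=0$, since $L_j=f$ there.

These are the duals of Cambini and Carosi (2002), except that they let $x$ range over all of $A$. Their convention does not distinguish boxes from other sets, because for $X=\{z\}$ their constraint says that $x$ is stationary on the segment from $x$ to $z$. Weak duality for their problems on all boxes, or on all sets, is therefore equivalent to validity on all compact convex sets. We return to that case in Section 3.5.

Write $\Delta f=f(z)-f(x)$, and similarly for $g$, $h$ and $F$. Suppose that $D_1$ or $D_2$ is valid on $X$. Taking $b=(g(z),h(z))$ and $\alpha_g=0$, we get
$$x\text{ stationary for }\alpha_f^Tf+\alpha_h^Th\text{ on }X\ \Longrightarrow\ \Delta f+(\alpha_h^T\Delta h)\hat c\notin\operatorname{Int}(C)\quad\forall z\in X.\tag{3.1}$$

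### 3.2 Weak duality

Given a change of variables $Y$, we write $\tilde f=f\circ Y^{-1}$, and similarly for the other functions. The properties $(GC_j)$ are recalled in the Appendix.

**Theorem 3.1** *Let $Y$ be a $C^1$ diffeomorphism of $A$ onto an open convex set on which $\tilde f,\tilde g,\tilde h$ verify $(GC_j)$. Then $D_j$ is valid on each compact convex set $X$ such that $Y(X)$ is convex. In particular, if $Y$ is a separable chart, then $D_j$ is box-valid.*

*Proof.* Let $x$ be stationary for $\alpha^TF$ on $X$. A segment of $Y(X)$ starting at $Y(x)$ is the image of a $C^1$ curve in $X$. The initial velocity of this curve lies in the closed cone generated by $X-x$. Hence $Y(x)$ is stationary for $\alpha^T\tilde F$ on $Y(X)$.

Now apply, in the new variables, Theorem 3.1 of Cambini and Carosi (2002): under $(GC_j)$ on an open convex domain, weak duality holds for $D_j$ with any set constraint. ∎

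### 3.3 What duality requires of the equality constraints

The geometric core of the paper is the following result.

**Theorem 3.2** *Let $h$ be regular, and suppose that:*

- *(K1) $\partial_ih$ has no zero on any $i$-line in which the regular points are dense;*
- *(K2) if $x$ is regular, $|I|\le2$, and $z\ge x$ lies in the $I$-slice through $x$, then $h(z)-h(x)$ is a nonnegative combination of the vectors $\partial_ih(x)$, $i\in I$.*

*Then $h=H\circ Y$ on $A$, with $H$ affine and $Y$ a separable chart.*

*Proof.* **Step 1: a dense grid of regular points.** Consider the completely metrizable space $A^{\mathbb N}$ of sequences $(x^k)$. For each $(k_1,\dots,k_n)$, the sequences for which $(x_1^{k_1},\dots,x_n^{k_n})$ is regular form an open dense set. The sequences which are dense in $A$ form a residual set. By Baire's theorem there are dense sets $T_i\subset A_i$ such that every point of $T=T_1\times\dots\times T_n$ is regular.

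A *grid line* is an $i$-line which meets $T$. By (K2), $h$ maps it into a straight line, and by (K1) it does so with nowhere vanishing derivative. A *grid box* is a box with nonempty interior and vertices in $T$.

**Step 2: transition matrices.** For $x\in T$ put
$$E(x)=\begin{pmatrix}J_h(x)&h(x)\\0&1\end{pmatrix}.$$
For $I\subseteq\{1,\dots,n\}$, let $\mathcal G_I$ be the set of square matrices of order $n+1$ whose last diagonal entry is $1$ and whose off-diagonal entries vanish outside the rows in $I$. This set is closed under products.

Let $x,z\in T$ differ only in coordinate $k$, with $z_k>x_k$. By Step 1, $h(z)-h(x)$ and $\partial_kh(z)$ are positive multiples of $\partial_kh(x)$. For $i\ne k$, apply (K2) to $z+\varepsilon e_i$ and let $\varepsilon\downarrow0$. This gives
$$\partial_ih(z)=a\,\partial_ih(x)+a'\,\partial_kh(x),\qquad a\ge0.$$
Since $z$ is regular, $a>0$. Therefore
$$E(z)=E(x)G(x,z),\qquad G(x,z)\in\mathcal G_{\{k\}},\tag{3.2}$$
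where $G(x,z)$ has a positive diagonal and its entry $(k,n+1)$ has the sign of $z_k-x_k$. Setting $G(z,x)=G(x,z)^{-1}$, these statements hold for moves in both directions.

Consider a closed path in $T$ based at $x$, which changes one coordinate at a time and uses only coordinates in a set $I$ with $|I|\le2$. The product $G$ of its transition matrices belongs to $\mathcal G_I$, and $E(x)(G-\mathrm{Id})=0$. Each column of $G-\mathrm{Id}$ has last entry zero and at most three nonzero entries. As $x$ is regular, $G=\mathrm{Id}$.

It follows that, in any path, two consecutive moves in different coordinates can be interchanged without changing the product. Two consecutive moves in the same coordinate can likewise be merged. Hence the product along a path depends only on its endpoints.

**Step 3: lifting the grid.** Fix $x^0\in T$, and let $W(x)$ be the product along a path from $x^0$ to $x$. This matrix is invertible, has last row $(0,\dots,0,1)$, and satisfies $E(x)=E(x^0)W(x)$. Write its last column as $(y(x),1)$. Then
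$$h(x)=H(y(x))\quad\forall x\in T,\qquad\text{where }H(y)=h(x^0)+J_h(x^0)y.$$

Let $\mu_i^x(y)$ be the $i$-th entry of $W(x)^{-1}(y,1)^T$. The functions $\mu_1^x,\dots,\mu_n^x$ are affine coordinates on $\mathbb R^n$ centred at $y(x)$.

If $z$ differs from $x$ only in coordinate $k$, then $W(z)^{-1}=G(z,x)W(x)^{-1}$. So $\mu_i^z$ is a positive multiple of $\mu_i^x$ for each $i\ne k$. Thus, up to a positive factor, $\mu_i^x$ depends only on $x_i$. For the same pair of points, $\mu_k^x(y(z))$ is the entry $(k,n+1)$ of $G(x,z)$. Together these facts give
$$\operatorname{sign}\mu_i^x(y(z))=\operatorname{sign}(z_i-x_i)\qquad\forall x,z\in T,\ \forall i.\tag{3.3}$$
In particular $y_i(z)$ has the sign of $z_i-x_i^0$, because $W(x^0)=\mathrm{Id}$.

**Step 4: the equations.** On the grid $i$-line through $x$, the values of $y$ lie on the straight line $\{\mu_k^x=0,\ k\ne i\}$. Its direction is given by the $i$-th column of $W(x)$, which $J_h(x^0)$ maps to $\partial_ih(x)\ne0$. So $H$ is injective on this line, and $H^{-1}\circ h$ extends $y$ to a strictly monotone $C^1$ curve defined on all of $A_i$.

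Fix $i$, and choose $x^1\in T$ with $x_k^1>x_k^0$ for all $k$. By (3.3), the $i$-line through $x^0$ gives a curve $\theta(t)e_i$, with $\theta$ strictly increasing. For $k\ne i$, the $i$-line through $x^0+(x_k^1-x_k^0)e_k$ gives a curve $\theta_k(t)e_i+\omega_k(t)e_k$. The function $\omega_k$ is monotone and positive on $T_i$, hence positive on $A_i$. Define
$$\lambda_{i,t}(y)=y_i-\theta(t)-\sum_{k\ne i}\frac{\theta_k(t)-\theta(t)}{\omega_k(t)}\,y_k,\qquad t\in A_i.$$
This is a nonconstant affine function whose coefficients are $C^1$ in $t$.

Let $x\in T$ and $t=x_i$. Both $\lambda_{i,t}$ and $\mu_i^x$ vanish at the $n$ affinely independent points reached by these curves at time $t$. Both are positive at $\theta(t')e_i$ for $t'\in T_i$, $t'>t$. So they are positive multiples of each other, and
$$\operatorname{sign}\lambda_{i,t}(y(z))=\operatorname{sign}(z_i-t)\qquad\forall z\in T,\ t\in T_i.\tag{3.4}$$

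**Step 5: grid boxes give polytopes.** For a grid box $X$, define $Q(X)$ by (2.2). By (3.4) it contains $y(T\cap X)$. We claim that
$$Q(X)=\operatorname{Co}\{y(v):v\text{ a vertex of }X\}.\tag{3.5}$$
Given a linear functional, choose a vertex $v$ which maximizes its value at $y(v)$. Use the affine coordinates $\pm\lambda_{i,v_i}$, with signs chosen so that $Q(X)$ lies in the nonnegative orthant. Then $y(v)$ is the origin, and the images of the $n$ neighbours of $v$ lie on the $n$ positive axes. Hence $y(v)$ maximizes the functional on the whole orthant, and (3.5) follows.

We can now extend (3.4) to all $t\in A_i$. Let $z\in T$ with $z_i>t$, and take a grid box $X=[l,u]$ with $l_i>t$ which contains $z$ in its interior. By continuity in $t$ and by (3.5), $\lambda_{i,t}\ge0$ on $Q(X)$. The point $y(z)$ is interior to $Q(X)$, so $\lambda_{i,t}(y(z))>0$. The case $z_i<t$ is symmetric.

**Step 6: the system is nonsingular everywhere.** Let $x\in A$ be interior to a grid box $X=[l,u]$, and let points $z\in T$ tend to $x$. The points $y(z)$ have a cluster point in the compact set $Q(X)$, and it solves the system $\lambda_{i,x_i}(y)=0$, $i=1,\dots,n$.

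If the system were singular, a line of solutions would meet the boundary of $Q(X)$. Suppose it does so at a point where $\lambda_{i,u_i}=0$; the case of $l_i$ is symmetric. By (3.4) and (3.5), this point is a convex combination of points $y(v)$ with $v_i=u_i$. But $\lambda_{i,x_i}>0$ at all of these, a contradiction.

So the solution $Y(x)$ is unique and $C^1$ on $A$. It extends $y$, and $h=H\circ Y$ by density. Also by density, $Y(X)\subseteq Q(X)$ for every grid box, and then Step 5 shows that $Y$ satisfies (2.1). Hence $Y$ is injective, and
$$\sigma_i(x)=-\frac{\partial}{\partial t}\Big|_{t=x_i}\lambda_{i,t}(Y(x))\ge0.$$

**Step 7: strict positivity.** Suppose that $\sigma_i(\bar x)=0$. On the slice $S=\{x:x_i=\bar x_i\}$, $\sigma_i$ is a nonnegative affine function of $Y(x)$. The map $Y$ sends each $k$-line in $S$ continuously and injectively into a straight line, hence onto an open interval of it. So if $\sigma_i$ vanishes at one point of such a $k$-line, it vanishes on all of it.

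Changing one coordinate at a time, we get $\sigma_i=0$ on $S$. Since $MJ_Y=\operatorname{diag}(\sigma_k)$, both $\partial_iY$ and $\partial_ih$ vanish on $S$. But $S$ meets every grid $i$-line, which contradicts (K1). Thus $Y$ is a separable chart. ∎

We can now state the main result.

**Theorem 3.3** *Let $h$ be regular. The following statements are equivalent:*

*i) $D_1$ or $D_2$ is box-valid for some choice of $f$, $g$, $C$ and $V$;*

*ii) for every $\beta\in\mathbb R^p$ and every box $X$, each stationary point of $\beta^Th$ on $X$ is a global maximum point on $X$;*

*iii) $h(X)$ is convex for every box $X$ and, on each $i$-line, $\partial_ih$ vanishes either identically or nowhere;*

*iv) $h=H\circ Y$ on $A$, with $H$ affine and $Y$ a separable chart.*

*Proof.* iv) ⇒ ii), iii). As in Theorem 3.1, a stationary point of $\beta^Th$ on $X$ gives a stationary point of the affine function $\beta^TH$ on $Y(X)$. This proves ii). Statement iii) follows from Proposition 2.1, since $\partial_iY$ is nonzero and has a constant direction along each $i$-line.

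ii) ⇒ i). Take $s=1$, $f=0$ and $m=0$.

i) ⇒ iv). We verify (K1) and (K2). Fix $\alpha_f$ and $c$.

Suppose that $\partial_ih(x)=0$, and choose $\varepsilon=\pm1$ with $\varepsilon\alpha_f^T\partial_if(x)\le0$. Let $z=x+\varepsilon te_i\in A$ with $t>0$. On the segment from $x$ to $z$, the premise of (3.1) holds for every $\alpha_h$. This forces $\Delta h=0$. So $h$ is constant on one side of $x$ in its $i$-line, and that side contains no regular point. This proves (K1).

Let $x,z,I$ be as in (K2), and let $\beta^T\partial_ih(x)<0$ for $i\in I$. For large $\tau$, the premise of (3.1) holds on the box $[x,z]$ with $\alpha_h=\tau\beta$. Letting $\tau\to\infty$ gives $\beta^T\Delta h\le0$. The columns are independent, so such vectors $\beta$ are dense in the cone defined by the corresponding weak inequalities. Farkas' lemma gives (K2).

iii) ⇒ iv). Condition (K1) is immediate. For (K2), note that the $C^1$ image of a $k$-dimensional slice cannot contain a $(k+1)$-dimensional simplex. Being convex, this image lies in an affine subspace of dimension $k$. At a regular point $x$ we can therefore write
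$$h(x+te_i+ve_k)=h(x)+\xi(t,v)\,\partial_ih(x)+\eta(t,v)\,\partial_kh(x).$$
Here $\xi(0,v)=0$, and $\eta(0,\cdot)$ is strictly increasing by iii). Put $\kappa(v)=\partial_t\xi(0,v)$, so that $\kappa(0)=1$.

Fix $\bar v$, and take a compact admissible interval $J$ with $0$ and $\bar v$ in its interior. The sets
$$\{(\xi(\varepsilon\tau,v)/\varepsilon,\ \eta(\varepsilon\tau,v)):\ \tau\in[0,1],\ v\in J\}$$
are convex. As $\varepsilon\downarrow0$ they converge in the Hausdorff metric to
$$\{(\tau\kappa(v),\ \eta(0,v)):\ \tau\in[0,1],\ v\in J\},$$
which is therefore convex. This set contains $(1,0)$, and it contains $(0,\eta(0,v))$ for both endpoints $v$ of $J$. So it has a point with positive first coordinate at height $\eta(0,\bar v)$. Hence $\kappa(\bar v)>0$.

It follows from iii) that the $i$-line $v=\bar v$ is mapped into a straight line with nowhere vanishing derivative. Thus $\partial_t\xi>0$ all along it, and $\xi$ has the sign of $t$. Symmetrically, $\eta$ has the sign of $v$. This proves (K2). ∎

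**Remark 3.1** The theorem also applies to Lagrangian duality. Let $f$ be scalar, let $h$ be regular, and let no column of $J_h$ vanish anywhere. Suppose that the Lagrangian duality gap is zero for all boxes and all $b$, an infeasible problem having value $-\infty$. Take $b_h\in\operatorname{Co}h(X)$, and take $b_g$ with $g(X)-b_g\subset V$. The dual value is at least $\min_Xf$, so the primal is feasible. Hence $h(X)$ is convex, and iv) holds.

Problems $D_3$ and $D_4$ are always valid when $f$ and $g$ are constant, so a converse for them needs a further assumption.

**Corollary 3.1** *Let $h$ be regular, and let no column of $J_h$ vanish anywhere. For each $i$, suppose that one of $\pm\partial_if$ takes all its values in $\operatorname{Int}(C)$. If $D_3$ or $D_4$ is box-valid, then $h$ is affine in a separable chart.*

*Proof.* After reversing some variables we may assume that $\partial_if\in\operatorname{Int}(C)$ for all $i$. Only (K2) needs a proof. Let $x,z,I$ be as in (K2) with $z\ne x$, so that $\Delta f\in\operatorname{Int}(C)$.

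No $\beta$ can satisfy both $\beta^T\Delta h=0$ and $\beta^T\partial_ih(x)<0$ for $i\in I$. Otherwise, for large $\tau$, the point $(x,\alpha_f,0,\tau\beta)$ would violate validity on $[x,z]$ with $b=(g(z),h(z))$.

By separation, $\mathbb R\,\Delta h$ meets the convex hull of these columns. Hence $\Delta h\in\pm(K\setminus\{0\})$, where $K$ is the pointed cone they generate. The admissible points $z$ form a connected set, so the sign is constant. It is positive for $z=x+te_i$ with $i\in I$ and $t>0$ small. ∎

If duality is required for all ordering cones, no equality constraints are needed.

**Corollary 3.2** *Let $F=(f,g,h)$ be regular, where $p=0$ is allowed. Then $D_1$ is box-valid for all cones $C$ and $V$ if and only if $F$ is affine in a separable chart.*

*Proof.* Sufficiency follows from Theorem 3.1. Conversely, let $x$ be stationary for $\alpha^TF$ on a box, with $\alpha_f\ne0$. Suppose that $\alpha^T\Delta F>0$ for some $z$ in the box. Choose $c$ with $\alpha_f^Tc=1$, and put
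$$w=\Delta f+(\alpha_g^T\Delta g+\alpha_h^T\Delta h)c.$$
Then $\alpha_f^Tw>0$, so a wide enough pointed circular cone $C$ with axis $\alpha_f$ contains $c$ and $w$ in its interior. For any $V$ with $\alpha_g\in V^+$, this contradicts validity.

Thus $F$ has property ii) of Theorem 3.3 for a dense set of multipliers. As in the proof of i) ⇒ iv), this gives (K1) and (K2) for $F$. ∎

### 3.4 The objective function and the inequality constraints

**Lemma 3.1** *Let $h=H\circ Y$, with $H$ affine and $Y$ a $C^1$ diffeomorphism. Let $D_j$, $j\in\{1,2\}$, be valid on $X$. Suppose that $K=Y(X)$ is convex and that $H$ is injective on its affine hull. Then $\tilde f$ is $C$-concave on $K$. Moreover $\tilde g$ is $V$-concave on $K$ if $j=1$, and polarly $V$-quasiconcave on $K$ if $j=2$.*

*Proof.* Let $x,z\in X$, and let $\dot f,\dot g$ be the derivatives of $\tilde f,\tilde g$ at $Y(x)$ along $Y(z)-Y(x)$. Given $\alpha_f$ and $\alpha_g$, the injectivity of $H$ provides an $\alpha_h$ for which the derivative of $\alpha^T\tilde F$ at $Y(x)$ vanishes along $K$. Then $x$ is stationary on $X$, and
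$$\alpha_h^T\Delta h=-\alpha_f^T\dot f-\alpha_g^T\dot g.$$

Take $b=(g(z),h(z))$. For $j=1$, validity reads
$$\Delta f+\big[\alpha_g^T(\Delta g-\dot g)-\alpha_f^T\dot f\big]\hat c\notin\operatorname{Int}(C).$$
Scaling $\alpha_g$ up gives $\alpha_g^T(\Delta g-\dot g)\le0$. For $j=2$, the same relation without the term $\Delta g$ holds whenever $\alpha_g^T\Delta g\ge0$, and scaling gives $\alpha_g^T\dot g\ge0$. This proves the claims on $\tilde g$.

Now take $\alpha_g=0$, and let $\alpha_f=\beta$ span an extreme ray of $C^+$. Conic duality, whose Slater condition holds here, and the extremality of $\beta$ give
$$\inf\{\beta^Tc:\ c,\ c+\Delta f\in\operatorname{Int}(C)\}=\max\{-\beta_1^T\Delta f:\ \beta_1,\ \beta-\beta_1\in C^+\}=\max\{0,-\beta^T\Delta f\}.$$
Every larger value is attained by some such $c$. If $\beta^T\dot f<0$, validity excludes the value $-\beta^T\dot f$, and therefore $\beta^T\Delta f\le\beta^T\dot f$. So the restriction $\varphi$ of $\beta^T\tilde f$ to any segment of $K$ satisfies
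$$\varphi'(t_0)(t-t_0)<0\ \Longrightarrow\ \varphi(t)\le\varphi(t_0)+\varphi'(t_0)(t-t_0).\tag{3.6}$$

Suppose that $\varphi'(t_1)<\varphi'(t_2)$ with $t_1<t_2$, and choose $\kappa\ne0$ strictly between these numbers. The minimum of $\varphi(t)-\kappa t$ on $[t_1,t_2]$ is attained at an interior point $t_0$, and it is strictly below both endpoint values. One of the two endpoints then violates (3.6). Hence $\varphi$ is concave. Since its extreme rays generate $C^+$, the function $\tilde f$ is $C$-concave on $K$. ∎

**Theorem 3.4** *Let $h$ be regular, let $D_j$ be box-valid for some $j\in\{1,2\}$, and let $Y$ be given by Theorem 3.3. Suppose that the columns $\partial_ih$, $i\in I$, are independent on a dense set, as they are whenever $|I|\le3$. Then $\tilde f,\tilde g,\tilde h$ verify $(GC_j)$ on the image of every $I$-slice.*

*Proof.* If these columns are independent at one point of an $I$-slice $S$, then $H$ is injective on the affine hull of $Y(S)$. Lemma 3.1 applies to all boxes in $S$. Such slices are dense, and the inequalities defining concavity and quasiconcavity along segments pass to the limit. ∎

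For nondegenerate programs in the standard form $\max\{f(x):h(x)=b_h,\ l\le x\le u\}$, these necessary conditions are also sufficient.

**Theorem 3.5** *Let $s=1$, $C=\mathbb R_+$, $m=0$ and $3\le p<n$. Suppose that any $p$ columns of $J_h$ are independent on a dense set, and that any $p+1$ columns of $J_F$ are independent everywhere. Then $D_1$ is box-valid if and only if there is a separable chart in which $\tilde h$ is affine and $\tilde f$ is concave on the image of every $p$-dimensional slice.*

*Proof.* Necessity follows from Theorems 3.3 and 3.4. Conversely, let $x$ be stationary for $\varphi=\alpha^TF$ on a box $X$, with $\alpha_f>0$. The set $I=\{i:\partial_i\varphi(x)=0\}$ has at most $p$ elements.

For $z\in X$ near $x$, let $z'$ agree with $z$ on $I$ and with $x$ elsewhere. The partial derivatives outside $I$ keep their signs near $x$, so $\varphi(z)\le\varphi(z')$. Concavity on the image of the $I$-slice gives $\varphi(z')\le\varphi(x)$.

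Thus every stationary point is a local maximum point, and it is a global one by Lemma A.1 in the Appendix. For feasible $z$, the inequality $\varphi(z)\le\varphi(x)$ is exactly $f(z)\le L_1(x,\alpha)$. ∎

### 3.5 Arbitrary convex set constraints

For comparison, we show that allowing all convex set constraints leaves only the Charnes-Cooper transformation. The geometric part is Theorem 2 of Páles (2012), which reads as follows. Let a map $h$ on a convex set have a non-collinear range, and suppose that it sends each open segment $]x,z[$ into $]h(x),h(z)[$, where $]a,a[\,=\{a\}$. Then $h$ is an affine map divided by a positive affine function.

**Theorem 3.6** *Let $A$ be any open convex set, let $J_h$ have rank $p\ge2$ on a dense set, and let $j\in\{1,2\}$. Then $D_j$ is valid on all compact convex sets if and only if $(GC_j)$ holds after a change of variables*
$$Y(x)=\frac{x-x^0}{\pi(x)},$$
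*where $x^0\in A$, the function $\pi$ is affine and positive on $A$, and $\pi(x^0)=1$.*

*Proof.* Such a map is a diffeomorphism which preserves segments, so sufficiency follows from Theorem 3.1.

Conversely, let $\varphi=\beta^Th$ with $\beta\ne0$. Apply (3.1) on a segment with $\alpha_h=\tau\beta$ and let $\tau\to\infty$. This shows that $\nabla\varphi(x)^T(z-x)<0$ implies $\varphi(z)\le\varphi(x)$. Hence $\varphi$ is quasiconcave, and so is $-\varphi$.

By the rank assumption, $\varphi$ is constant on no open set. For any value $\gamma$ of $\varphi$, the open convex sets $\{\varphi<\gamma\}$ and $\{\varphi>\gamma\}$ therefore have a dense union. So they are the two sides in $A$ of a hyperplane. It follows that, on each segment, $\varphi$ is constant or strictly monotone.

As this holds for all $\beta$, Páles' theorem applies. Taking $\pi$ to be the normalized denominator, $h$ is affine in $Y$. Lemma 3.1 applies to every segment on which $h$ is nonconstant, and the other segments follow by continuity. ∎

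## 4. Final remarks

Theorem 3.6 shows that, with at least two independent equality constraints, the assumptions of Cambini and Carosi for $D_1$ and $D_2$ are necessary up to a projective change of variables. Boxes allow a much larger class. For instance, $h(x)=(x_1,\,x_1x_2,\,x_1x_2x_3)$ is itself a separable chart on the positive orthant, with equations $y_1=x_1$, $y_2=x_2y_1$ and $y_3=x_3y_2$. It maps the diagonal onto a twisted cubic, so it is not polarly quasiaffine.

Regularity cannot be relaxed even for one triple of columns. For $n\ge3$, consider on $(-\frac12,\frac12)^n$ the function
$$h(x)=(x_1+x_3+x_1x_2x_3,\ x_2+x_3,\ x_4,\dots,x_n).$$
Any two columns of $J_h$ are independent, and so is every triple except the first three columns. A nonzero combination of the first two components is affine in each variable, and at most one of its first three partial derivatives vanishes at any point. The argument of Theorem 3.5 shows that its stationary points on a box are global maximum points. The other variables enter separately and linearly, so i) and ii) of Theorem 3.3 hold.

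However, iv) fails. On the box $[0,u]$ with $u=(\varepsilon,\dots,\varepsilon)$, Proposition 2.2 would give $\rho_{ik}=1$ for all $i\ne k$. It would follow that $Y(u)=(1,\dots,1)$ and $h(u)=\sum_iw_i$, whereas the first components differ by $\varepsilon^3$. The case $n=3$ shows that two equality constraints are not enough.

Nor can concavity on slices be improved to concavity on the whole domain. Let $3\le p<n$, let $A$ be bounded, and take a generic linear $h$ and a generic vector $a$. Put
$$f(x)=a^Tx+\varepsilon\Big[\Big(\sum_ix_i\Big)^2-p\sum_ix_i^2\Big].$$
By the Cauchy-Schwarz inequality, $f$ is concave on all $p$-dimensional slices. For small $\varepsilon>0$, Theorem 3.5 applies with $Y(x)=x$, although $f$ is not concave.

Two questions remain open. The first is to classify the box-valid programs whose equality constraints are not regular. The second is to close the gap between the conditions on $f$ and $g$ in Theorems 3.1 and 3.4, outside the setting of Theorem 3.5.

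## Appendix - Generalized Concave Functions and Local Maxima

Let $f$, $g$ and $h$ be differentiable on a convex set.

- $f$ is *$C$-concave* if $\beta^Tf$ is concave for all $\beta\in C^+$.
- $f$ is *$(\operatorname{Int}(C),\operatorname{Int}(C))$-pseudoconcave* if $f(z)-f(x)\in\operatorname{Int}(C)$ implies $J_f(x)(z-x)\in\operatorname{Int}(C)$.
- $g$ is *polarly $V$-quasiconcave* if $\beta^Tg$ is quasiconcave for all $\beta\in V^+$.
- $h$ is *polarly quasiaffine* if $\beta^Th$ is quasiconcave for all $\beta\in\mathbb R^p$.

The properties used by Cambini and Carosi (2002) are the following.

| | $f$ | $g$ | $h$ |
|---|---|---|---|
| $(GC_1)$ | $C$-concave | $V$-concave | affine |
| $(GC_2)$ | $C$-concave | polarly $V$-quasiconcave | affine |
| $(GC_3)$ | $C$-concave | $V$-concave | polarly quasiaffine |
| $(GC_4)$ | $(\operatorname{Int}(C),\operatorname{Int}(C))$-pseudoconcave | polarly $V$-quasiconcave | polarly quasiaffine |

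The next lemma is a constrained form of a known mountain pass principle (compare Pucci and Serrin (1985)). We prove it for completeness.

**Lemma A.1** *Let $\varphi$ be $C^1$ on $A$. If every stationary point of $\varphi$ on a box $X$ is a local maximum point on $X$, then every such point is a global maximum point on $X$.*

*Proof.* Let $Z$ be the compact set of stationary points. The set $\varphi(Z)$ consists of local maximum values, so it is countable.

Let $\Pi$ be the projection onto $X$, and put $d(x)=\Pi(x+\nabla\varphi(x))-x$. This continuous field vanishes exactly on $Z$ and satisfies $\nabla\varphi^Td\ge|d|^2$. A partition of unity gives a continuous $\tau:X\setminus Z\to(0,1]$ such that $\varphi$ has a positive derivative along the segment from $x$ to $\Theta(x)=x+\tau(x)d(x)$. Extended by the identity on $Z$, $\Theta$ is a continuous map of $X$ into itself.

The increasing limit $\psi(x)=\lim_k\varphi(\Theta^k(x))$ is lower semicontinuous. Each cluster point $z$ of an orbit satisfies $\varphi(\Theta(z))=\varphi(z)$, so it lies in $Z$. Hence $\psi(X)\subseteq\varphi(Z)$.

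Fix $x$, and put $\gamma=\psi(x)$ and $K=Z\cap\{\varphi=\gamma\}$. The set $K$ has a compact neighbourhood $U$ in $X$ on which $\varphi\le\gamma$, with equality only on $K$. Since $\Theta$ fixes $K$, the set $O=\{z\in U:\varphi(z)>\gamma-\varepsilon\}$ is open in $X$ and invariant under $\Theta$ when $\varepsilon>0$ is small. The orbit of $x$ enters $O$, and so do the orbits of nearby points. Hence $\psi\le\gamma$ near $x$.

Thus $\psi$ is continuous on a connected set and has a countable range, so it is constant. It equals $\varphi$ on $Z$, and $Z$ contains a global maximum point. ∎
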